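# On Inertia and Exact Semidefinite Reformulations of Standard Quadratic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze, Dür, de Klerk, Roos, Quist and Terlaky showed that maximizing a quadratic form over the standard simplex is equivalent to a linear problem over the completely positive cone. We determine, in terms of inertia, when this cone can be replaced by a semidefinite one. Let the form have $n\ge5$ variables, and $p$ negative and $q$ positive eigenvalues on the direction space of the simplex. The doubly non-negative cone gives an exact reformulation of all problems with given $(p,q)$ if and only if $p\le1$ or $q=0$. In every other case, no semidefinite relaxation whose feasible set is independent of the objective is exact for the whole class. If that feasible set need not be a relaxation, the condition becomes $p\le3$ or $q=0$. The main step is to show that a copositive matrix with at most two positive eigenvalues is the sum of a positive semidefinite and a non-negative matrix. As a consequence, Diananda's theorem extends from order four to rank four.

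**Key words:** Copositive programming, Doubly non-negative matrices, Inertia, Spectrahedral shadows, Standard quadratic optimization

## 1. Introduction

Given a symmetric $n\times n$ matrix $A$, the standard quadratic problem (standard QP) is

$$x^\top Ax\to\max!\quad\text{subject to } x\in\Delta=\{x\in\mathbb R^n_+: e^\top x=1\},\tag{1}$$

where $e$ is the vector of ones. We write $\operatorname{val}(A)$ for its optimal value, $e_i$ for the unit vectors, and $E=ee^\top$. The space $\mathcal S^n$ of symmetric matrices carries the trace inner product. Let $\mathcal K$ be the cone of completely positive matrices, generated by the dyads $xx^\top$ with $x\in\mathbb R^n_+$. Its dual $\mathcal K^*$ is the cone of copositive matrices.

The central result of Bomze et al. [6, Section 3] is that

$$\langle A,X\rangle\to\max!\quad\text{subject to }\langle E,X\rangle=1,\ X\in\mathcal K\tag{2}$$

is an exact reformulation of (1). All the difficulty of (1) then lies in the cone $\mathcal K$. The usual tractable substitute is the doubly non-negative cone $\mathcal D=\mathcal P\cap\mathcal N$, where $\mathcal P$ and $\mathcal N$ consist of the positive semidefinite and the entrywise non-negative matrices, respectively. This leads to the primal-dual pair

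$$\langle A,X\rangle\to\max!\quad\text{subject to }\langle E,X\rangle=1,\ X\in\mathcal D,\tag{3}$$

$$y\to\min!\quad\text{subject to } yE-A\in\mathcal P+\mathcal N.\tag{4}$$

Denote the value of (3) by $\operatorname{val}_{\mathcal D}(A)$. Since $\mathcal K\subseteq\mathcal D$, exactness of (3) is a stronger property than exactness of (2).

We say that $A$ has *type* $(p,q)$ if its quadratic form, restricted to $e^\perp$, has $p$ negative and $q$ positive eigenvalues. Thus $p$ counts the concave directions of the objective on $\Delta$, and $q$ counts the convex ones.

Diananda [10] proved that $\mathcal K^*=\mathcal P+\mathcal N$ for $n\le4$, so (3) is exact in these orders. For general $n$, Gökmen and Yıldırım [11] characterized the instances with exact relaxation and identified several explicit families. These include $p=0$, $q=0$, and a family derived from perfect graphs. More recently, exactness was shown for matrices with ordered off-diagonal entries [4] and for certain random instances [9]. Copositive matrices with one positive or one negative eigenvalue were studied in [14]. On the negative side, (1) is already NP-hard for $q\le1$ [3], and $\mathcal K^*$ has no semidefinite representation for $n\ge5$ [5].

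We prove that (3) is exact whenever $p\le1$, for all $n$ and $q$, and we settle all the other types as well. For $n\ge5$ the outcome is given below. All feasible sets are required to be independent of $A$, and each entry refers to exactness on the whole class of matrices of the given type.

| Type | (3) is exact | Some semidefinite relaxation is exact | Some semidefinite formulation is exact |
|---|---|---|---|
| $p\le1$ or $q=0$ | yes | yes | yes |
| $p\in\{2,3\}$, $q\ge1$ | no | no | yes |
| $p\ge4$, $q\ge1$ | no | no | no |

Section 2 proves the decomposition of copositive matrices with two positive eigenvalues. To our knowledge this result is new, as is the exactness for $p=1$ which it implies. Section 3 applies it to standard QPs. There we also show that every feasible point of (3) is dominated by a feasible point of (2), and we determine how many further linear constraints can be admitted. Section 4 treats arbitrary semidefinite formulations by the method of Bodirsky, Kummer and Thom [5].

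## 2. Copositive matrices with two positive eigenvalues: a decomposition

A matrix $S\in\mathcal S^n$ is *strictly copositive* if $x^\top Sx>0$ for all nonzero $x\in\mathbb R^n_+$. If such a matrix has unit diagonal, then $s_{ij}>-1$ for all $i,j$. For the pairs with $s_{ij}<1$ we may therefore define

$$d_{ij}=\arccos s_{ij}\in(0,\pi).$$

When $S$ has at most two positive eigenvalues, these angles satisfy a reversed triangle inequality.

**LEMMA 1.** *Let $S$ be strictly copositive, with unit diagonal and at most two positive eigenvalues. Then there is a strict partial order $\prec$ on $\{1,\dots,n\}$ whose comparable pairs are exactly those with $s_{ij}<1$, and which satisfies*

$$d_{ik}\ge d_{ij}+d_{jk}\quad\text{whenever } i\prec j\prec k.\tag{5}$$

*Proof.* By the spectral theorem there are vectors $v_i=(z_i,y_i)\in\mathbb R^2\times\mathbb R^n$ with $s_{ij}=[v_i,v_j]$, where

$$[(z,y),(z',y')]=z^\top z'-y^\top y'.$$

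Strict copositivity gives $\sum_i x_iz_i\ne0$ for every $x\in\Delta$. Hence the $z_i$ lie in an open half-plane, and after a rotation their polar angles $\theta_i$ belong to $(0,\pi)$. Define

$$i\prec j\quad\Longleftrightarrow\quad s_{ij}<1\ \text{ and }\ \theta_i<\theta_j.$$

If $\theta_i=\theta_j$, then $\|z_i\|^2=1+\|y_i\|^2$ and the Cauchy–Schwarz inequality give

$$s_{ij}=\sqrt{1+\|y_i\|^2}\,\sqrt{1+\|y_j\|^2}-y_i^\top y_j\ge1.$$

So every pair with $s_{ij}<1$ is comparable.

Now let $i\prec j\prec k$, and put $a=d_{ij}$ and $b=d_{jk}$. Write

$$v_i=(\cos a)v_j+(\sin a)u,\qquad v_k=(\cos b)v_j+(\sin b)u'.$$

Then $[u,u]=[u',u']=1$, and both vectors lie in $W=\{v:[v,v_j]=0\}$. The form has exactly one positive eigenvalue on $W$.

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and put $w=(Jz_j,0)$. Then $w\in W$ and $[w,w]>0$. Moreover,

$$(\sin a)[u,w]=\|z_i\|\|z_j\|\sin(\theta_i-\theta_j)<0,\qquad (\sin b)[u',w]=\|z_k\|\|z_j\|\sin(\theta_k-\theta_j)>0.$$

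Thus $u$ and $u'$ lie in opposite halves of the double cone $\{v\in W:[v,v]>0\}$. The reversed Cauchy–Schwarz inequality for Lorentz forms gives $[u,u']\le-1$. Consequently

$$s_{ik}=\cos a\cos b+\sin a\sin b\,[u,u']\le\cos(a+b).\tag{6}$$

Next we show that $a+b<\pi$. We have the identity

$$(\sin b)v_i-\sin(a+b)\,v_j+(\sin a)v_k=\sin a\sin b\,(u+u').$$

If $a+b\ge\pi$, the three coefficients on the left are non-negative and not all zero. But $[u+u',u+u']=2+2[u,u']\le0$, which contradicts strict copositivity.

Hence $0<a+b<\pi$. Now (6) yields $s_{ik}<1$, so that $i\prec k$, and it also yields $d_{ik}\ge a+b$. □

**THEOREM 2.** *Let $S\in\mathcal S^n$ be copositive with at most two positive eigenvalues. Then $S$ is positive semidefinite, or*

$$S=\sigma\sigma^\top+N\quad\text{for some }\sigma\in\mathbb R^n,\ N\in\mathcal N.\tag{7}$$

*In particular, $S\in\mathcal P+\mathcal N$.*

*Proof.* Suppose first that $S$ is strictly copositive. After a positive diagonal scaling we may assume that it has unit diagonal. With the order of Lemma 1, put

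$$\tau_j=\max\bigl(\{0\}\cup\{d_{ij}:i\prec j\}\bigr)\in[0,\pi),\qquad\sigma_j=\cos\tau_j.\tag{8}$$

Let $j\prec k$. Then $\tau_k\ge\tau_j+d_{jk}$. This is clear if $j$ has no predecessor, and otherwise it follows from (5) with $i$ attaining the maximum in (8). Therefore

$$\sigma_j\sigma_k\le\cos\tau_j\cos\tau_k+\sin\tau_j\sin\tau_k=\cos(\tau_k-\tau_j)\le\cos d_{jk}=s_{jk}.$$

If $j$ and $k$ are equal or incomparable, then $\sigma_j\sigma_k\le1\le s_{jk}$. This proves (7).

Now let $S$ be copositive but not positive semidefinite. Then $x^\top Sx>0$ whenever all entries of $x$ are positive, because an interior zero would be a local minimizer and would force $S\in\mathcal P$. For $\delta>0$, the matrix

$$S_\delta=(I+\delta E)S(I+\delta E)$$

is therefore strictly copositive, and it has the same inertia as $S$. By the first part, $S_\delta-\sigma_\delta\sigma_\delta^\top\in\mathcal N$ for some vector $\sigma_\delta$. The diagonal entries show that $\sigma_\delta$ stays bounded as $\delta\to0$. Any accumulation point satisfies (7). □

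The definition of $\tau$ in (8) is a discrete version of the cosmological time function of Lorentzian geometry [1].

The case of one negative eigenvalue is governed by convexity, as was observed in [14] for the copositivity test. We include a short argument for the decomposition.

**PROPOSITION 3.** *A copositive matrix with at most one negative eigenvalue belongs to $\mathcal P+\mathcal N$.*

*Proof.* We may assume that there is exactly one negative eigenvalue. Write $S=F^\top F-gg^\top$, so that $\|Fx\|\ge|g^\top x|$ on $\Delta$. By the minimax theorem there are vectors $a,b$ of norm at most one such that

$$k=F^\top a-g\in\mathbb R^n_+,\qquad l=F^\top b+g\in\mathbb R^n_+.$$

If $x\in\mathbb R^n$ satisfies $x^\top Sx<0$, then $|g^\top x|>\|Fx\|$, and hence $(k^\top x)(l^\top x)<0$. Such an $x$ exists, so $k$ and $l$ are nonzero and $(k^\top e)(l^\top e)>0$. The S-lemma [16] now gives $\lambda\ge0$ with $S-\lambda(kl^\top+lk^\top)\in\mathcal P$. □

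**COROLLARY 4.** *Every copositive matrix of rank at most four, whatever its order, belongs to $\mathcal P+\mathcal N$.*

*Proof.* Such a matrix has at most two positive eigenvalues or at most one negative eigenvalue. □

For $n\le4$ this is Diananda's theorem. The following classical example shows that none of the three bounds can be raised.

**EXAMPLE 5.** The Horn matrix $H\in\mathcal S^5$ is defined by

$$x^\top Hx=(e^\top x)^2-4\sum_{i=1}^5x_ix_{i+1},$$

with indices taken modulo 5. It is copositive [13]. Its eigenvalues are $1$, $1+\sqrt5$ (twice) and $1-\sqrt5$ (twice). The circulant matrix $X$ with first row $(1,\frac35,0,0,\frac35)$ belongs to $\mathcal D$ and satisfies $\langle H,X\rangle=-1$. Hence $H\notin\mathcal P+\mathcal N$. For later use, note that $H(e_i+e_{i+1})=2e_{i+3}$, so that

$$H^{-1}e_j=\tfrac12(e_{j-2}+e_{j+2}).\tag{9}$$

## 3. Standard quadratic optimization and doubly non-negative programming

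We can now replace $\mathcal K$ by $\mathcal D$ in the reformulation of [6].

**THEOREM 6.** *Let $A\in\mathcal S^n$ have type $(p,q)$ with $p\le1$ or $q=0$. Then $\operatorname{val}_{\mathcal D}(A)=\operatorname{val}(A)$. If $p\le1$, the optimal slack matrix $\operatorname{val}(A)E-A$ is positive semidefinite or has the form (7).*

*Proof.* Let $p\le1$ and $S=\operatorname{val}(A)E-A$. This matrix is copositive. Its form agrees with that of $-A$ on the hyperplane $e^\perp$, so $S$ has at most $p+1\le2$ positive eigenvalues. Theorem 2 applies, and every feasible point $X$ of (3) satisfies

$$\operatorname{val}(A)-\langle A,X\rangle=\langle S,X\rangle\ge0.$$

The case $q=0$ is known [11], and we recall the argument. For feasible $X$ put $x=Xe\in\Delta$. By the Cauchy–Schwarz inequality, $Z=X-xx^\top$ is positive semidefinite, and $Ze=0$. Hence $\langle A,Z\rangle\le0$, which gives $\langle A,X\rangle\le x^\top Ax$. □

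To express this on the primal side we use a well-known bound on the support, cf. [12].

**LEMMA 7.** *If $A$ has type $(p,q)$, then (1) has a solution with at most $p+1$ positive entries.*

*Proof.* Take a solution $x$ with minimal support, and suppose that the support has more than $p+1$ elements. The vectors of $e^\perp$ supported on it form a space of dimension greater than $p$. This space contains some $v\ne0$ with $v^\top Av\ge0$. Optimality gives $v^\top Ax=0$. We can therefore move along $v$, without decreasing the objective, until a further entry vanishes. This contradicts minimality. □

By [6, Lemma 5], the feasible points of (2) are the convex combinations of dyads $xx^\top$ with $x\in\Delta$. A feasible point of (3) need not be such a combination. However, it is always dominated by one.

**THEOREM 8.** *Let $X$ be feasible for (3), and let $u\in\mathbb R^n$. Then there is a convex combination $\widetilde X$ of dyads $xx^\top$, each $x$ lying on an edge of $\Delta$, such that*

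$$\widetilde X-X\in\mathcal P,\qquad\widetilde Xe=Xe,\qquad\widetilde Xu=Xu.$$

*Proof.* Let $\mathcal M$ be the compact set of all such convex combinations, and put $\mathcal Z=\{Z\in\mathcal P:Ze=Zu=0\}$. The set $\mathcal M-\mathcal Z$ is closed and convex. If it does not contain $X$, there is an $A\in\mathcal S^n$ with

$$\langle A,X\rangle>\sup\{\langle A,Y-Z\rangle:Y\in\mathcal M,\ Z\in\mathcal Z\}.$$

Since the supremum is finite, $A$ is positive semidefinite on $\{e,u\}^\perp$. Hence its type satisfies $p\le1$. By Lemma 7 the supremum equals $\operatorname{val}(A)$, which contradicts Theorem 6. □

Anstreicher and Burer [2] describe the second moments of a three-dimensional polytope by triangulating it. The next result shows that a single doubly non-negative matrix, indexed by the vertices, suffices.

**COROLLARY 9.** *Let $Q=\operatorname{conv}\{w_1,\dots,w_n\}\subset\mathbb R^3$, and let $V$ be the $4\times n$ matrix with columns $\binom{1}{w_i}$. Then*

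$$\operatorname{conv}\Bigl\{\tbinom1w\tbinom1w^{\!\top}:w\in Q\Bigr\}=\{VXV^\top:X\in\mathcal D,\ \langle E,X\rangle=1\}.$$

*Furthermore, (3) is exact for every $A$ of rank at most three.*

*Proof.* Both sets are compact and convex. Their support functions at $C\in\mathcal S^4$ are $\operatorname{val}(A)$ and $\operatorname{val}_{\mathcal D}(A)$, where $A=V^\top CV$. Since $e^\top$ is a row of $V$, the copositive matrix $\operatorname{val}(A)E-A$ has rank at most four. The same is true if $A$ is any matrix of rank at most three. In both cases Corollary 4 gives $\operatorname{val}_{\mathcal D}(A)=\operatorname{val}(A)$. □

Burer [7] extended the reformulation (2) to problems with further linear constraints. Consider

$$x^\top Ax\to\max!\quad\text{subject to }x\in\Delta,\ Bx=0.\tag{10}$$

We assume that the feasible set is nonempty, and that the $m$ rows of $B$ together with $e^\top$ are linearly independent. The type of (10) is defined as before, but on the subspace $e^\perp\cap\ker B$. Its doubly non-negative relaxation is (3) with the additional constraint $BX=0$. For $m=0$, the next theorem shows that Theorem 6 is sharp.

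**THEOREM 10.** *Let $m\ge0$, $n\ge\max\{5,m+3\}$ and $p+q\le n-m-1$. The doubly non-negative relaxation is exact for all problems (10) with these parameters if and only if $m+p\le1$ or $q=0$.*

*Proof.* If $q=0$, the second argument in the proof of Theorem 6 applies, since $Bx=0$ and $BZ=0$. The case $m=0$, $p\le1$ is also covered by that theorem.

Let $m=1$ and $p=0$, with $B=b^\top$. Apply Theorem 8 with $u=b$ to a feasible point $X$ of the relaxation. Then $b^\top\widetilde Xb=0$, so all points $x$ occurring in $\widetilde X$ with positive weight are feasible for (10). Since $A$ is positive semidefinite on $\{e,b\}^\perp$, we have $\langle A,\widetilde X\rangle\ge\langle A,X\rangle$. This proves exactness.

For the converse, let $q\ge1$ and $m+p\ge2$. We begin with an example for $n=5$ and $m=2$. Take a pentagon in the $(t,s)$-plane whose vertices lie on the parabola $s=t^2$. Scale its five slack functions so that their sum is one, and write the slack vector as $x=L(1,t,s)^\top$. This identifies the pentagon with a set

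$$\{x\in\Delta:b_1^\top x=b_2^\top x=0\}.$$

Choose $a,c\in\mathbb R^5$ such that $a^\top x=t$ and $c^\top x=s$ on this set, and put $A_0=aa^\top-\frac12(ce^\top+ec^\top)$. The objective is $t^2-s$, and its maximum is zero.

Let $Y$ be the average of the five matrices $(1,t,s)^\top(1,t,s)$ at the vertices. Then $Y$ is positive definite. All entries of $LYL^\top$ are positive, because two sides of a pentagon contain at most four of its vertices. For small $\delta>0$, the matrix

$$X=L(Y+\delta e_2e_2^\top)L^\top$$

is therefore feasible for the relaxation. Its objective value is $\delta>0$.

If $m<2$, keep only the first $m$ equations and use

$$A=A_0-\gamma\sum_{i=m+1}^2b_ib_i^\top.$$

The type of this problem is componentwise at most $(2-m,1)$. By compactness its optimal value tends to zero as $\gamma\to\infty$, while $X$ remains feasible with value $\delta$. So the relaxation is inexact for large $\gamma$.

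If $m>2$, append $m-2$ variables and require each of them to vanish. To increase $n$, replace one variable by a sum of several variables. Neither operation changes the type or removes the gap. Finally, a small perturbation of $A$ turns zero eigenvalues into negative or positive ones and produces the prescribed type $(p,q)$. The gap persists because both optimal values are continuous in $A$. □

**REMARKS**

Theorem 6 gives an error bound for every $A$. Let $n\ge3$, and let $\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of the form on $e^\perp$. Then

$$0\le\operatorname{val}_{\mathcal D}(A)-\operatorname{val}(A)\le\max\{0,-\lambda_2\}.$$

Indeed, there is an $R\in\mathcal P$ of spectral norm $\max\{0,-\lambda_2\}$ such that $A+R$ has at most one concave direction. It follows that $\operatorname{val}_{\mathcal D}(A)\le\operatorname{val}_{\mathcal D}(A+R)=\operatorname{val}(A+R)\le\operatorname{val}(A)+\|R\|$. The most negative eigenvalue does not enter the bound.

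Theorem 8 also applies to all-quadratic problems on the simplex, which are considered in [6, Section 2]. Suppose that we maximize $x^\top A_0x$ over $\Delta$ subject to any number of constraints $x^\top A_ix\ge\beta_i$. If all the matrices $A_0,A_1,\dots$ are positive semidefinite on a common subspace $\{e,u\}^\perp$, then the completely positive and the doubly non-negative relaxations have the same value.

For fixed $p$, Lemma 7 already allows (1) to be solved by enumerating polynomially many supports. What Theorem 6 adds is the exactness of one convex model, together with a dual certificate of a simple form.

## 4. Other semidefinite formulations: two thresholds

When (3) fails, one may try a larger semidefinite program. A *spectrahedral shadow* is a projection of the solution set of a linear matrix inequality. By a *semidefinite formulation* we mean a spectrahedral shadow $\mathcal C\subseteq\mathcal S^n$, of any size, which is chosen independently of $A$. It is *exact* for $A$ if

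$$\sup_{X\in\mathcal C}\langle A,X\rangle=\operatorname{val}(A).$$

It is a *relaxation* if it contains $xx^\top$ for every $x\in\Delta$. Examples are the feasible set of (3) and each fixed level of the hierarchies in [8, 15].

By [5], no semidefinite formulation is exact for all $A$ if $n\ge5$. We show that matrices of type $(2,1)$ suffice to rule out all relaxations, although they lie in a hypersurface of $\mathcal S^5$. We use the following construction from [5]. It combines Example 3.4, Theorem 3.7 and Theorem 2.13(1) of that paper, as in the proof of its Proposition 3.11.

**PROPOSITION 11** (Bodirsky, Kummer and Thom). *Order $\mathbb Q^5$ lexicographically. There are a real closed field $R\supseteq\mathbb R$ and a function $\varphi:\mathbb Q^5\to R$ such that*

$$\varphi(0)=1,\qquad\sum_{i,j}h_{ij}\,\varphi(e_i+e_j)<0,\tag{11}$$

*and such that the following holds. On the real closed field $\mathbb F=R[[\varepsilon^{\mathbb Q^5}]]$ of Hahn series, the map*

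$$\Phi\Bigl(\sum_\alpha r_\alpha\varepsilon^\alpha\Bigr)=\sum_\alpha\varphi(\alpha)r_\alpha\varepsilon^\alpha,$$

*applied entrywise, preserves positive semidefiniteness of matrices of every order.*

**LEMMA 12.** *Let $\mathcal C\subseteq\mathcal S^5$ be a spectrahedral shadow whose closure contains $xx^\top$ for every $x\in\Delta$. Then there are a matrix $A$ of type $(2,1)$ and an $X\in\mathcal C$ with $\langle A,X\rangle>\operatorname{val}(A)$.*

*Proof.* For $c\in\mathbb R^5$ with positive entries, put $D=\operatorname{diag}(c)^{-1}$ and

$$t(c)=\frac{4\sum_ic_ic_{i+2}}{(c_1+c_5)^2},\qquad S(c)=D\bigl(H+t(c)\,e_3e_3^\top\bigr)D.\tag{12}$$

This matrix is copositive, and its form vanishes at $c_1e_1+c_2e_2$. Hence $\operatorname{val}(-S(c))=0$.

We claim that $-S(c)$ has type $(2,1)$. By (9) we have $e_3^\top H^{-1}e_3=0$, so $\det(H+te_3e_3^\top)$ does not depend on $t$. Thus $S(c)$, like $H$, has three positive and two negative eigenvalues. The Sherman–Morrison formula and (9) give

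$$e^\top S(c)^{-1}e=c^\top H^{-1}c-t(c)\,(e_3^\top H^{-1}c)^2=\sum_ic_ic_{i+2}-t(c)\frac{(c_1+c_5)^2}{4}=0.$$

So $z=S(c)^{-1}e$ is an isotropic vector of $S(c)$, and its $S(c)$-orthogonal complement is $e^\perp$. Restriction to this complement removes one positive and one negative eigenvalue. This proves the claim.

Suppose that the lemma fails. Then the cone

$$\mathcal G=\{S\in\mathcal S^5:\langle S,X\rangle\ge0\text{ for all }X\in\mathcal C\}$$

consists of copositive matrices and contains every $S(c)$. It is also a spectrahedral shadow. Indeed, after facial reduction the representation of $\mathcal C$ is strictly feasible, and semidefinite duality then expresses $S\in\mathcal G$ by a linear matrix inequality in $S$ and the dual variables.

Let $\mathcal G(\mathbb F)$ be the set defined by the same representation over $\mathbb F$. By Tarski's transfer principle, its members are copositive over $\mathbb F$, and it contains $S(c)$ for every positive $c\in\mathbb F^5$. The map $\Phi$ is $\mathbb R$-linear, fixes $1$ and preserves positive semidefiniteness. Hence it maps $\mathcal G(\mathbb F)$ into itself.

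Now take $c_i=\varepsilon^{-e_i}$. In the lexicographic order, $2e_1-e_i-e_{i+2}>0$ for every $i$, so $t=t(c)$ has positive valuation. By (12),

$$c^\top\Phi(S(c))\,c=\sum_{i,j}h_{ij}\,\varphi(e_i+e_j)+\varepsilon^{-2e_3}\,\Phi\bigl(t\,\varepsilon^{2e_3}\bigr).$$

The first term is a negative element of $R$ by (11). The second is zero or has positive valuation, because $\Phi$ only changes coefficients. Their sum is negative. Thus $\Phi(S(c))\in\mathcal G(\mathbb F)$ is not copositive, a contradiction. □

**THEOREM 13.** *Let $n\ge5$ and $p+q\le n-1$.*

*(a) Some semidefinite relaxation is exact for all $A\in\mathcal S^n$ of type $(p,q)$ if and only if $p\le1$ or $q=0$.*

*(b) Some semidefinite formulation is exact for all $A\in\mathcal S^n$ of type $(p,q)$ if and only if $p\le3$ or $q=0$.*

*Proof.* Theorem 6 gives sufficiency in (a), and also in (b) when $q=0$. For $p\le3$ take

$$\mathcal C=\Bigl\{X=\sum_{|I|=4}X_I:\ X_I\in\mathcal D\text{ supported on }I\times I,\ \langle E,X\rangle=1\Bigr\}.$$

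Since $\mathcal D=\mathcal K$ in order four, this set is contained in the feasible set of (2). By Lemma 7 it contains an optimal dyad, so it is exact.

For necessity, let $\mathcal C$ be exact for all matrices of type $(p,q)$, where $p\ge2$ and $q\ge1$. Let $\mathcal A$ be the set of matrices whose type is componentwise at most $(p,q)$. Each of these is a limit of matrices of type $(p,q)$. Therefore

$$\langle A,X\rangle\le\operatorname{val}(A)\quad\text{for all }A\in\mathcal A,\ X\in\mathcal C.\tag{13}$$

Define $P:\mathbb R^n\to\mathbb R^5$ by $Px=(x_1,\dots,x_4,x_5+\dots+x_n)^\top$, and put $\mathcal C'=\{PXP^\top:X\in\mathcal C\}$. This is a spectrahedral shadow. For $A'\in\mathcal S^5$, the matrix $P^\top A'P$ has the same type and the same optimal value as $A'$. By (13), $\langle A',Y\rangle\le\operatorname{val}(A')$ for all $Y\in\mathcal C'$ and all $A'$ of type $(2,1)$. Lemma 12 thus gives a contradiction as soon as the closure of $\mathcal C'$ contains all dyads $zz^\top$ with $z$ in the standard simplex of $\mathbb R^5$.

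If $\mathcal C$ is a relaxation, this is immediate, and (a) follows.

For (b), let $p\ge4$. The matrices $\pm(e_ie_j^\top+e_je_i^\top)$ belong to $\mathcal A$, so $\mathcal C$ is bounded by (13). Its support function is then continuous, and $\mathcal C$ is exact on all of $\mathcal A$. Consequently the compact set $\overline{\mathcal C'}$ is exact for every $A'\in\mathcal S^5$ of type at most $(4,1)$.

Taking $A'=\pm E$ and $A'=-aa^\top$ shows that every $Y\in\overline{\mathcal C'}$ satisfies $e^\top Ye=1$ and is positive semidefinite. Given $z$ in the simplex, put $T=I-ze^\top$. The matrix $A'=-T^\top T$ has type $(4,0)$ and optimal value zero. Hence some $Y\in\overline{\mathcal C'}$ satisfies $\operatorname{trace}(TYT^\top)=0$. This implies $TY=0$, and so

$$Y=z\,(e^\top Ye)\,z^\top=zz^\top.$$

Thus $\overline{\mathcal C'}$ contains all the dyads, which is the required contradiction. □

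## 5. Conclusions

The completely positive reformulation of a standard QP stays exact over the doubly non-negative cone whenever the objective has at most one concave direction, whatever the number of variables and of convex directions. For $n\ge5$, these problems and the concave ones exhaust the inertia classes on which a fixed semidefinite relaxation can be exact. Fixed semidefinite formulations which need not be relaxations admit up to three concave directions, and no more unless the objective is concave. The negative statements concern whole classes. They do not exclude exactness for individual instances, or for models whose constraints depend on the objective.

## References

1. Andersson, L., Galloway, G.J. and Howard, R. (1998), The cosmological time function. *Class. Quantum Grav.* 15: 309–322.
2. Anstreicher, K.M. and Burer, S. (2010), Computable representations for convex hulls of low-dimensional quadratic forms. *Math. Prog.* 124: 33–43.
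3. arXiv:2612.16731 (2026), Standard quadratic programming is NP-hard with one negative direction. Preprint.
4. Blekherman, G., Dey, S.S., Dunbar, A. and Kocuk, B. (2026), Copositive matrices with ordered off-diagonal entries. arXiv:2605.15970.
5. Bodirsky, M., Kummer, M. and Thom, A. (2022), Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.
6. Bomze, I.M., Dür, M., de Klerk, E., Roos, C., Quist, A.J. and Terlaky, T. (2000), On copositive programming and standard quadratic optimization problems. *J. Global Optimiz.* 18: 301–320.
7. Burer, S. (2009), On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Prog.* 120: 479–495.
8. Bomze, I.M. and de Klerk, E. (2002), Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optimiz.* 24: 163–185.
9. Chen, X. (2026), Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456.
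10. Diananda, P.H. (1962), On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.* 58: 17–25.
11. Gökmen, Y.G. and Yıldırım, E.A. (2022), On standard quadratic programs with exact and inexact doubly nonnegative relaxations. *Math. Prog.* 193: 365–403.
12. Hager, W.W., Pardalos, P.M., Roussos, I.M. and Sahinoglou, H.D. (1991), Active constraints, indefinite quadratic test problems, and complexity. *J. Optim. Theory Appl.* 68: 499–511.
13. Hall, M., Jr. and Newman, M. (1963), Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.* 59: 329–339.
14. Jargalsaikhan, B. (2013), Indefinite copositive matrices with exactly one positive eigenvalue or exactly one negative eigenvalue. *Electron. J. Linear Algebra* 26: 754–761.
15. Parrilo, P.A. (2000), *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization.* Ph.D. dissertation, California Institute of Technology.
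16. Pólik, I. and Terlaky, T. (2007), A survey of the S-lemma. *SIAM Review* 49: 371–418.
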